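# Median versus generous stable matchings in uniformly random instances: an unbounded gap

Claude

*Autonomous unpublished manuscript*

**Abstract.** We examine the fairness of the median stable matching in the Stable Marriage problem (SM), when $n$ men and $n$ women have complete, independent and uniformly random preference lists. In experiments with $n\le 1000$, Cooper and Manlove found that the median is closer to a generous stable matching than to a rank-maximal one, with a mean cost within 13% of the former. We determine how well this approximation survives as $n$ grows. With high probability, the cost (sum of ranks) and the degree (largest rank) of the median exceed those of a generous stable matching by a factor of $\exp((\ln n)^{1/2+o(1)})$. This factor is larger than every power of $\ln n$ and smaller than every positive power of $n$. Moreover, one sex bears almost the whole cost of the median. The lower bound holds for the generalised median at any quantile chosen before the instance is drawn.

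## 1 Introduction

### 1.1 Background

An instance of the Stable Marriage problem (SM) has $n$ men and $n$ women, each with a strict ranking of the opposite sex. Gale and Shapley [6] proved that a stable matching always exists. Their algorithm favours one sex as strongly as stability permits, and several fairer criteria have since been proposed.

An *egalitarian* stable matching [8] minimises the *cost*, which is the sum of the ranks that agents give their partners. A *generous* stable matching [4] has as few last choices as possible, then as few next-to-last choices, and so on. In particular it minimises the *degree*, which is the largest rank of any agent's partner.

The *median* stable matching of Teo and Sethuraman [16] is defined without an objective on ranks. Each agent lists their partners over all stable matchings, in preference order and with repetitions, and receives the middle one. Cheng [2] showed that the result is also a median of the lattice of stable matchings, which supports regarding it as fair.

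### 1.2 Motivation

Cooper and Manlove [4] asked which profile-based criterion the median most resembles. On uniformly random instances they found it to be closer to a generous stable matching than to a rank-maximal one. The ratios of means in Table 1 are calculated from their appendix.

| $n$ | 10 | 100 | 1000 |
|---|---|---|---|
| Cost | 1.02 | 1.04 | 1.13 |
| Degree | 1.08 | 1.27 | 1.57 |

*Table 1: Median stable matchings relative to generous stable matchings in [4].*

These ratios are small but increasing. The data leave open whether they return to 1, remain bounded, or grow like a power of $n$.

### 1.3 Contribution

We show that none of these three things happens. Consider complete, independent and uniformly random lists, and let $\omega$ be any function of $n$ tending to infinity. With high probability, the cost ratio and the degree ratio both lie between
$$\exp\left(\sqrt{\ln n}/\omega\right)\qquad\text{and}\qquad\exp\left(\omega\sqrt{\ln n\,\ln\ln n}\right).$$
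The same bounds hold for the ratio between the costs of the less and the more favoured sex in the median. The lower bound on cost and degree cannot be avoided by replacing the median with another quantile, even one depending on $n$. These results form Theorem 6.2.

The explanation is that stable matchings are spread evenly with respect to the *logarithm* of the men's cost, with about $n/e$ of them per unit. We prove that the number of them favouring the men fluctuates by $n(\ln n)^{1/2+o(1)}$. This moves the median by $(\ln n)^{1/2+o(1)}$ units on the logarithmic scale.

### 1.4 Structure of the paper

Definitions are given in Section 2. Section 3 shows that a single parameter, the position of a stable matching, controls its cost and degree. Section 4 counts stable matchings by position, and Section 5 bounds the fluctuations of this count from below. Section 6 applies these results to the median, and Section 7 lists open problems.

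### 1.5 Related work

Knuth [9] gave an integral for the probability that a matching is stable. Pittel [14] deduced that the expected number of stable matchings is asymptotic to $e^{-1}n\ln n$. He also showed [15] that, with high probability, the men's and women's costs have product asymptotic to $n^3$ in every stable matching, and that the total cost ranges from about $2n^{3/2}$ to about $n^2/\ln n$. We know of no earlier result locating the median within this range.

Lennon and Pittel [11] showed that the second moment of the number of stable matchings is asymptotic to $(e^{-2}+e^{-3}/2)(n\ln n)^2$. This is too large to give the concentration that we need, so we prove a truncated estimate. The integrals in Section 3 are versions of those in [9, 11, 14], and the use of random points of a simplex is Pittel's.

Our truncation rests on the fact that many exposed rotations produce exponentially many stable matchings. This fact was used by Ndiaye et al. [12] and, for stable roommates, by Chin and Michelen [3]. Section 5 reveals preferences as proposals are made, as in [10, 15]. Its last step adapts the standard bound on the total influence of a monotone function [13]. For related lower bounds on fluctuations, see Erdős [5] and Chatterjee [1].

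## 2 Preliminary definitions and results

### 2.1 Formal definition of the random instance

Men are indexed by $i$ and women by $j$. Let $X_{ij}$ and $Y_{ij}$ be independent and uniform on $[0,1]$. Man $i$ ranks the women by increasing $X_{ij}$, and woman $j$ ranks the men by increasing $Y_{ij}$.

The *values* of a perfect matching $M$ are $x_i(M)=X_{ij}$ and $y_j(M)=Y_{ij}$, for $(i,j)\in M$. A pair $(i,j)$ *blocks* $M$ if $X_{ij}<x_i(M)$ and $Y_{ij}<y_j(M)$, and $M$ is *stable* if no pair blocks it. Define
$$s(M)=\sum_i x_i(M),\qquad u(M)=\sum_j y_j(M),\qquad t(M)=\ln s(M).$$
We call $t(M)$ the *position* of $M$. The argument $M$ is omitted when it is clear, and primed quantities refer to a matching $M'$.

Throughout, $n$ is large, $L=\ln n$, $\ell=\ln\ln n$, and $\omega$ is an arbitrary function of $n$ tending to infinity. An event holds *with high probability* (whp) if its probability tends to 1.

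### 2.2 Optimality in SM

Let $c_U(M)$ and $c_W(M)$ be the sums of the men's and of the women's ranks in $M$. The cost is $c(M)=c_U(M)+c_W(M)$, and the degree $d(M)$ is the largest rank.

Let $S$ be the number of stable matchings. For $1\le h\le S$, the *generalised median* $M_h$ gives each man the $h$th best of his $S$ partners, counted with repetitions. Teo and Sethuraman [16] proved that $M_h$ is a stable matching and gives each woman the $(S-h+1)$th best of her partners. As in [4], the *median* is $M_{\lceil S/2\rceil}$.

### 2.3 The lattice and rotations

Write $M\le M'$ if $x_i(M)\le x_i(M')$ for every man $i$. We use the following standard facts [7].

- **(F1)** If $M$ and $M'$ are stable, then on each cycle of their symmetric difference all the men prefer one matching and all the women prefer the other. Giving each man the better of his two partners yields a stable matching $M\wedge M'$. Giving him the worse yields a stable matching $M\vee M'$.
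- **(F2)** For stable $M$, let $\operatorname{nxt}_M(i)$ be the first woman after $M(i)$ on $i$'s list who prefers $i$ to her partner. A cyclic sequence of men with $\operatorname{nxt}_M(i_h)=M(i_{h+1})$ is a *rotation exposed in* $M$. *Eliminating* it moves each of its men $i$ to $\operatorname{nxt}_M(i)$. The rotations exposed in $M$ are disjoint, and eliminating any set of them gives a stable matching.
- **(F3)** With incomplete lists, all stable matchings match the same agents. The Gale–Shapley algorithm finds the man-optimal one, whatever the order of proposals.

## 3 Positions of stable matchings

### 3.1 Expected numbers of stable matchings

Fix perfect matchings $M$ and $M'$, possibly equal, together with their values, and let $Q=M\cup M'$. A pair $(i,j)\notin Q$ blocks at least one of them with probability
$$a_{ij}=x_iy_j+x'_iy'_j-\min(x_i,x'_i)\min(y_j,y'_j),$$
independently of all other pairs. Define $\Psi$ by
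$$\prod_{(i,j)\notin Q}(1-a_{ij})=\Psi\exp\Big(-\sum_{i,j}a_{ij}\Big).$$
When integrating over all positive values, we set $\Psi=0$ if any value exceeds 1. We first show that $\Psi$ is bounded.

**Proposition 3.1.** *We have*
$$\ln\Psi\le\sum_{(i,j)\in Q}\left(a_{ij}+\tfrac12a_{ij}^2\right)-\tfrac12\sum_{i,j}a_{ij}^2\le20.\tag{1}$$
*This remains true if one further pair is added to $Q$.*

*Proof.* The first inequality follows from $\ln(1-a)\le-a-a^2/2$. Let $R^2=\sum a_{ij}^2$, so that $R\ge\|x\|_2\|y\|_2$ and $R\ge\|x'\|_2\|y'\|_2$. By Cauchy–Schwarz, the sum of $a_{ij}$ over a perfect matching is at most $2R$. Since $a_{ij}\le1$, the middle expression is at most $\frac32(4R+1)-R^2/2\le20$. ∎

Given stable $M$ and $M'$, let $A$ be the set of men preferring $M$, and $B$ the set preferring $M'$. The *type* of $(M,M')$ is $(k,k')=(|A|,|B|)$, and we put $r=n-k-k'$.

By (F1), $M'$ arises from $M$ by deranging partners within $A$ and within $B$. Call any quadruple $(M,M',A,B)$ of this form a *pattern*. There are $(n!)^2\theta_k\theta_{k'}/r!$ patterns of type $(k,k')$, where $\theta_k$ is the proportion of permutations of $k$ elements that are derangements.

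For $t\in\mathbb R$ and $v>0$, choose the following independently:

- a uniformly random pattern of the given type;
- uniformly random points $\alpha,\beta$ of the simplex $\{z\in\mathbb R_{\ge0}^n:\sum z_i=1\}$;
- standard exponentials $\xi_i,\eta_j$ for agents whose two partners differ, with $\xi_i=0$ and $\eta_j=0$ for the other agents.

Let $\xi_A=\sum_{i\in A}\xi_i$ and $\eta_A=\sum_{j\in M(A)}\eta_j$, and similarly for $B$. Put $s_0=e^t/(1+\xi_B/v)$ and $u_0=v/s_0$. Define values by
$$\min(x_i,x_i')=s_0\alpha_i,\quad |x_i-x_i'|=\xi_i/u_0,\quad \min(y_j,y_j')=u_0\beta_j,\quad |y_j-y_j'|=\eta_j/s_0,$$
where the pattern and (F1) determine which value is smaller. Then $t(M)=t$.

**Lemma 3.2.** *Let $\varphi\ge0$ be a function of the pattern and the values. The expected sum of $\varphi$ over pairs of stable matchings of type $(k,k')$ is*
$$n^2\theta_k\theta_{k'}\int_{-\infty}^{\infty}\!\int_0^\infty\mathbb E\left[\Psi\varphi\, e^{-(\xi_A\eta_B+\xi_B\eta_A)/v}\right]\frac{v^{r-1}e^{-v}}{r!}\,dv\,dt.$$

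*Proof.* For values consistent with a pattern, no pair of $Q$ blocks either matching. We therefore integrate $\varphi\Psi e^{-\sum a_{ij}}$ over these values and sum over patterns. In the coordinates above,
$$\sum a_{ij}=su+s'u'-v=v+\sum_i\xi_i+\sum_j\eta_j+(\xi_A\eta_B+\xi_B\eta_A)/v.$$
Lebesgue measure becomes $v^{r-1}((n-1)!)^{-2}\,dv\,dt\,d\xi\,d\eta$ times the laws of $\alpha$ and $\beta$. Multiplying by the number of patterns gives the formula. ∎

We will mostly use three consequences of this formula. Below, $I$ is an interval of length $|I|$.

**Corollary 3.3.**

1. *The expected sum of $\varphi$ over stable matchings is $n\int\mathbb E[\Psi\varphi]\,dt$, where $x=e^t\alpha$, $y=ve^{-t}\beta$, and $v$ has the $\mathrm{Gamma}(n)$ distribution. In particular, the expected number with position in $I$ is $O(n|I|)$.*
2. *The expected number of pairs of stable matchings of type $(k,k')$ with $t(M)\in I$ is $O(n|I|)$ if $k+k'\le n/2$. It is $O(n|I|(1-k/n)^{k'-1})$ if $k\ge k'\ge1$.*
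3. *The expected sum of $\varphi$ over stable matchings $M<M'$ is $n^2\iint\mathbb E_\tau[\theta_k\Psi\varphi]\,dt\,d\tau$, where $\tau=t(M')-t(M)>0$. Here $\mathbb E_\tau$ refers to a probability distribution in which $r$ is $\mathrm{Binomial}(n-1,e^{-\tau})$, and $\alpha,\beta$ remain uniform and independent of everything else.*

*Proof.* Part 1 is the case $k=k'=0$. The first bound in part 2 holds because $\int v^{r-1}e^{-v}dv/r!=1/r$.

For $k\ge1$, substitute $z=v/(v+\xi_A)$. Under the measure $v^{r-1}e^{-v}dv/r!$ and the law of $\xi_A$, the variable $z$ has density
$$\frac{(r+k-1)!}{r!\,(k-1)!}\,z^{r-1}(1-z)^{k-1}.\tag{2}$$
For the second bound in part 2, discard the term $\xi_B\eta_A$. Averaging $e^{-\xi_A\eta_B/v}$ over $\eta_B$ gives $z^{k'}$, whose integral against (2) is
$$\frac1{r+k}\prod_{h=1}^{k'-1}\frac{r+h}{r+k+h}\le\frac2n\Big(1-\frac kn\Big)^{k'-1}.$$
If $k'=0$, then $z=e^{-\tau}$, and (2) times $dz$ equals $\binom{n-1}{r}z^r(1-z)^{n-1-r}d\tau$. This gives part 3. ∎

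### 3.2 Regular stable matchings

**Definition 3.4.** A perfect matching $M$ is *central* if $2\ell\le t(M)\le L-2\ell$. It is *regular* if the following conditions hold.

- **(R1)** $|su/n-1|\le n^{-1/3}$.
- **(R2)** Both $\max_i x_i/s$ and $\max_j y_j/u$ lie in $[L/(2n),\,7L/n]$.
- **(R3)** The quantities $n\sum x_i^2/s^2$, $n\sum y_j^2/u^2$ and $n\sum_{(i,j)\in M}x_iy_j/(su)$ are within $n^{-1/3}$ of $2$, $2$ and $1$ respectively.

An interval is *central* if it lies in $[2\ell,L-2\ell]$. Note that regular matchings have positions in $[-1,L]$.

**Lemma 3.5.** *For a central interval $I$, the expected number of regular stable matchings with position in $I$ is $e^{-1}n|I|(1+O(n^{-1/3}))$. Moreover, whp all of the following hold.*

1. *Every stable matching is regular.*
2. *For every central stable $M$ and every man $i$, the woman $j=\operatorname{nxt}_M(i)$ exists and $X_{ij}\le x_i+5L/u$.*
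3. *For all stable $M\le M'$, the sum of $y'_j/u'$ over women with the same partner in both is within $n^{-1/4}$ of $e^{t(M)-t(M')}$.*
4. *An agent who assigns value $z$ to another agent gives that agent a rank between $nz/2-L^2$ and $2nz+L^2$.*

*Proof.* Represent $\alpha$ and $\beta$ as independent standard exponentials divided by their sums. By the 60th-moment inequality, a sum of at most $n$ independent exponentials, squares or products of exponentials, or Bernoulli variables is within $n^{0.6}$ of its mean with probability $1-O(n^{-6})$. The largest of $n$ exponentials is below $0.6L$ with probability at most $\exp(-n^{0.4})$. Also $\Pr(\max\alpha_i>7L/n)\le n(1-7L/n)^{n-1}$.

Hence regularity fails with probability $O(n^{-6})$ in Corollary 3.3(1). For regular central values, every value is below 1 and $x_iy_j=O(L^2/n)$. Expanding the logarithm gives $\ln\Psi=1-2+O(n^{-1/3})$, which proves the first statement.

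We have $\Psi=0$ unless $v/n\le e^t\le n$. By Cauchy–Schwarz, the expected number of irregular stable matchings is therefore $O(n\cdot n^{-3}L)$. This proves part 1.

For part 2, condition on $M$ being stable with given regular central values, so that $x_i+5L/u<1$. Independently for each $j\ne M(i)$, the point $(X_{ij},Y_{ij})$ lies in $(x_i,x_i+5L/u)\times(0,y_j)$ with probability at least $5Ly_j/u$. Thus man $i$ fails with probability $O(n^{-4})$. Sum over $n$ men and an expected $O(nL)$ matchings.

For part 3, use Corollary 3.3(3). The quantity in question is a sum of $r$ coordinates of $\beta$, so the estimate fails with probability $O(n^{-6})$. The expected number of regular pairs that fail is $O(n^2L^2\cdot n^{-6})$.

Part 4 follows from Chernoff's bounds at the multiples of $1/n$. ∎

Define the *imbalance* of $M$ as $\Delta(M)=|t(M)-L/2|$. By (R1), $\max(s,u)\sim\sqrt n\,e^{\Delta(M)}$. Parts 1 and 4 of Lemma 3.5, together with (R2), show that whp every stable matching satisfies
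$$c(M)=\Theta\big(n^{3/2}e^{\Delta(M)}\big),\qquad d(M)=\Theta\big(\sqrt n\,L\,e^{\Delta(M)}\big).\tag{3}$$

## 4 Counting stable matchings by position

### 4.1 Crowded stable matchings

The *distance* between two matchings is the number of men whose partners differ. Let $N^+(M,K)$ count the stable $M'\ge M$ within distance $K$ of $M$, and let $N^-(M,K)$ count the stable $M'\le M$ within distance $K$.

**Definition 4.1.** A stable matching $M$ is *crowded* if $\max\{N^+(M,K),N^-(M,K)\}>K^{0.995}$ for some power of two $K\in[L^{200},n^{0.6}]$.

Lemma 4.2 shows that we lose little by discarding these matchings.

**Lemma 4.2.** *If $|I|\ge1$, the expected number of regular crowded stable matchings with position in $I$ is $O(n|I|/L)$.*

*Proof.* By (R1) and the symmetry between the sexes, it suffices to treat $N^+$. Let $\mu(\varphi)$ be the expected sum of $\varphi(M)$ over stable $M$ with position in $I$, divided by $n|I|$. We use the following consequence of Proposition 3.1 and Lemma 3.2. For $k\le n/2$, the pairs of type $(k,0)$ with prescribed cycle types contribute $O(\pi)$ to $\mu$, where $\pi$ is the proportion of permutations of $k$ elements having those cycle types.

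Fix $K$, put $J=\sqrt K$, and call a cycle *short* if it has at most $J$ men. For stable $M'\ge M$, call $(i,j)$ a *link* if
$$x_i<X_{ij}<x_i',\qquad y_j'<Y_{ij}<y_j,$$
and $i$ or $j$ lies on a short cycle of the symmetric difference. Among the matchings counted by $N^+(M,K)$, let $N_1$ be the number with no short cycle and $N_2$ the number with a link. Let $\nu$ be the number of short rotations exposed in $M$. We claim that
$$N^+(M,K)\le2^\nu N_1+N_2.\tag{4}$$

Suppose that $M'$ has no link. Each man $i$ on a short cycle has $\operatorname{nxt}_M(i)=M'(i)$, since an earlier candidate would give a link or block $M'$. So the short cycles are rotations exposed in $M$.

Let $M''$ agree with $M'$ on the long cycles and with $M$ elsewhere. If $(i,j)$ blocked $M''$, stability of $M$ would put $i$ on a long cycle, and stability of $M'$ would put $j$ on a short cycle. The pair would then be a link. Thus $M''$ is stable and is counted by $N_1$, which proves (4).

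We now bound the three quantities in (4).

- Let $\pi_k$ be the proportion of permutations of $k$ elements with no short cycle. Then $\pi_0=1$ and $k\pi_k=\sum_{0\le h<k-\lfloor J\rfloor}\pi_h$. Induction gives $\pi_k\le1/(\lfloor J\rfloor+1)$ for $k\ge1$. Hence $\mu(N_1)=O(K^{1/2})$.
- Requiring a given pair to be a link replaces its factor $1-a_{ij}$ by $\xi_i\eta_j/v$. By the last sentence of Proposition 3.1, this multiplies our bound by $1/(r-1)=O(1/n)$. A random permutation has on average at most $J$ elements on short cycles, giving at most $2kJ$ candidate pairs. Hence $\mu(N_2)=O(K^2J/n)=O(K^{5/6})$.
- Let $g=\lceil0.1\ln K\rceil$. By (F2), each set of $g$ short exposed rotations gives a different stable matching with exactly $g$ cycles, all short. Hence
$$\mu\left(\binom\nu g\right)=O\bigg(\frac1{g!}\Big(\sum_{2\le h\le J}\frac1h\Big)^g\bigg)=O\left(\frac{(0.5\ln K)^g}{g!}\right).$$
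If $\nu\ge0.7\ln K+1$, then $\binom\nu g\ge(0.6\ln K)^g/g!$. These matchings therefore have $\mu$-measure $O(1.2^{-g})=O(K^{-0.018})$.

By Markov's inequality, outside a set of $\mu$-measure $O(K^{-0.005})$ we have $2^\nu\le2K^{0.486}$, $N_1\le K^{0.505}$ and $N_2\le K^{0.9}$. Then (4) gives $N^+(M,K)\le K^{0.995}$. Summing $K^{-0.005}$ over powers of two $K\ge L^{200}$ gives $O(1/L)$. ∎

### 4.2 An upper bound on fluctuations

Let $Z(I)$ be the number of regular, uncrowded stable matchings with position in $I$.

**Lemma 4.3.** *If $I$ is central and $|I|\ge1$, then $\mathbb EZ(I)=e^{-1}n|I|(1+O(1/L))$ and $\operatorname{Var}Z(I)=O(n^2|I|\ell)$.*

*Proof.* The mean follows from Lemmas 3.5 and 4.2. By symmetry, $\mathbb E[Z(I)^2]$ is at most twice the expected number of pairs $(M,M')$, both counted by $Z(I)$, whose type has $k\ge k'$. The following five cases cover these pairs. Each uses Corollary 3.3.

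*Case 1: $k\le\sqrt n$.* There are $O(n)$ types, contributing $O(n^2|I|)$ in total.

*Case 2: $\sqrt n<k\le n/L^{200}$.* Group the types by the power of two $K$ with $K/2<k\le K$. Let $K'$ be the least power of two that is at least $(n/K)^{1.004}$, so that $K'\in[L^{200},n^{0.6}]$.

Given $M$, the matching $M'$ is determined by $M\vee M'$ and $M\wedge M'$, which are at distances $k$ and $k'$ from $M$. As $M$ is uncrowded, there are at most $N^+(M,K)(K')^{0.995}$ choices with $k'\le K'$. These contribute
$$O\big(n|I|K(K')^{0.995}\big)=O\big(n^2|I|(K/n)^{0.001}\big).$$
The types with $k'>K'$ contribute
$$\sum_{K/2<k\le K}O\Big(\frac{n^2|I|}k\Big(1-\frac kn\Big)^{K'}\Big)=O\big(n^2|I|e^{-(n/K)^{0.004}/2}\big).$$
Both bounds sum over $K$ to $O(n^2|I|)$.

*Case 3: $k>n/L^{200}$ and $k'\ge1$.* Summing over $k'$ gives $O(n^2|I|/k)$ for each $k$, and so $O(n^2|I|\ell)$ in total.

*Case 4: $M<M'$ and $\tau\le8\ell$.* These pairs contribute $O(n^2|I|\ell)$.

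*Case 5: $M<M'$ and $\tau>8\ell$.* Here $x=s\alpha$, $y'=u'\beta$, $x'=x+\xi/u'$ and $y=y'+\eta/s$. Regularity gives $su'\le2n/L^8$, so
$$a_{ij}=x_iy_j+x_i'y_j'-O(1/(nL^6)),\qquad a_{ij}=O(L^2/n).$$
Using (R1) and (R3), we obtain
$$\sum_{(i,j)\in Q}a_{ij}\le2+\sum_{(i,j)\in M}\xi_i\beta_j+\sum_{(i,j)\in M'}\alpha_i\eta_j+O(1/L).$$
Since $(\sum x_ix_i')(\sum y_jy_j')\ge(\sum\alpha_i\xi_i)(\sum\beta_j\eta_j)$, we also have
$$\tfrac12\sum_{i,j}a_{ij}^2\ge4+\Big(\sum_i\alpha_i\xi_i\Big)\Big(\sum_j\beta_j\eta_j\Big)-O(1/L).$$

Regularity forces each of $\xi$ and $\eta$ to have sum $n(1+O(1/L))$ and entries at most $8L$. In particular $k\ge n/(9L)$, so $\theta_k=e^{-1}+O(1/L)$.

Fix the pattern and any such $\xi,\eta$. Over the choice of $\alpha$ and $\beta$, each of the four sums on the right-hand sides has mean $1+O(1/L)$ and variance $O(L^2/n)$. All four are therefore $1+O(1/L)$, except with probability $O(L^4/n)$. When they are, and both matchings are regular, (1) gives $\ln\Psi\le-1+O(1/L)$.

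Since $\Psi$ is bounded, the integrand in Corollary 3.3(3) is at most $e^{-2}+O(1/L)$. This case thus contributes at most $\frac12n^2|I|^2(e^{-2}+O(1/L))$.

Adding the cases, doubling and subtracting $(\mathbb EZ(I))^2$ proves the result, as $|I|\le L$. ∎

Let $N(z)$ be the number of stable matchings with position below $z$, so that $S=N(L)$.

**Corollary 4.4.** *For any deterministic $z=z(n)\in[0,L]$, whp $|N(z)-nz/e|\le\omega n\sqrt{L\ell}$. Also, whp every closed interval of length 4 in $[0.05L,0.95L]$ contains the position of a stable matching.*

*Proof.* Whp all stable matchings are regular, and the expected number of regular ones that are crowded or not central is $O(n\ell)$. The first statement follows from Lemma 4.3 and the inequalities of Markov and Chebyshev.

In particular, whp some central stable matching has position below $0.05L$. Starting there, eliminate one exposed rotation at a time. By Lemma 3.5(2), such a rotation exists for as long as the matching is central. If a step takes $M$ to $M'$, then
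$$\frac{Ls'}{2n}\le\max_ix_i'\le\frac{7Ls}n+\frac{5L}u\le\frac{13Ls}n.$$
So each step increases the position by at most $\ln26<4$. ∎

## 5 A lower bound on fluctuations

### 5.1 Strategy

Let $S_-=N(L/2)$ and $S_+=S-S_-$. Let $\kappa$ and $\zeta$ be real numbers depending only on $n$, and let $\sigma=o(n\sqrt L)$. Our aim is to show that $|S_-+\kappa S_+-\zeta|>\sigma$ whp. By increasing $\sigma$, we may assume that it is an integer with $\sigma\ge nL^{1/4}$.

Let $S_+^*$ count the stable matchings with position at least $L/2$ and with all $y_j\le n^{-0.4}$. By regularity, $S_+^*=S_+$ whp. We may therefore work with
$$f=S_-+\kappa S_+^*-\zeta.$$
The proof has four steps.

1. Truncate the women's lists to obtain $\Theta(L)$ stable matchings at evenly spaced positions.
2. Show that $\Omega(nL)$ stable matchings in total lie shortly before them in the lattice.
3. Use rotations of length two to find entries $Y_{ij}$ whose reduction destroys many stable matchings.
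4. Show that these entries are conditionally independent and act monotonically on $f$, so that $f$ cannot be concentrated.

Fix an integer $w\ge3$ and put $D=w+15$. We let $n\to\infty$ first and $w\to\infty$ afterwards. The positive constants $\varepsilon_1,\varepsilon_2,\varepsilon_3$ may depend on $w$, but the constants in $O(\cdot)$ do not.

### 5.2 Truncated instances

For an integer $b$, put $\delta_b=e^{-b}$. Let $P_b$ be the output of the man-proposing Gale–Shapley algorithm when each woman $j$ rejects every man $i$ with $Y_{ij}>L\delta_b$. If $P_b$ is perfect, it is stable in the original instance.

Let $\mathcal F_b$ record the proposals made in this run, with their $X$- and $Y$-entries. The run for $b+1$ can be performed by continuing the run for $b$. Hence the $\mathcal F_b$ increase, and $P_{b'}\le P_b$ whenever $b'\le b$ and $P_b$ is perfect.

Suppose that $P_b$ is perfect. Then $\mathcal F_b$ determines which matchings $M\le P_b$ are stable. Given $\mathcal F_b$, the unrevealed entries are independent, with $X_{ij}$ uniform on $(x_i(P_b),1)$ and $Y_{ij}$ uniform on $(0,1)$.

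We will twice use the following estimate. Let $j$ be a woman and $V\not\ni j$ a set of women, none of whom has had a proposal from $i$. For thresholds $z_j,z_{j'}\in[0,1]$,
$$\Pr\big(Y_{ij}<z_j,\text{ and no }j'\in V\text{ has }X_{ij'}<X_{ij}\text{ and }Y_{ij'}<z_{j'}\mid\mathcal F_b\big)\le\frac{z_j}{\sum_{j'\in V}z_{j'}}.\tag{5}$$
This holds because the left-hand side equals $z_j\int_0^1\prod_{j'\in V}(1-pz_{j'})\,dp$.

**Definition 5.1.** A *stage* is an integer $b\in[0.1L,0.2L]$. It is *sound* if $P_b$ is perfect and regular, $t(P_b)\in[b-1,b+6]$, and no man has made more than $n^{0.3}$ proposals.

At a sound stage, man $i$ is *fresh* if $P_b(i)\ne P_{b-D}(i)$. A regular stable matching $M\le P_b$ is *useful* if

- $t(M)\in I_b=[b-w-1,b-w)$, and
- the sum of $y_j(P_b)$, over women who have the same fresh partner in $M$ and $P_b$, is at least $e^{-w-8}u(P_b)$.

Let $\mathcal A_b$ be the set of useful matchings, keeping only the first $\sigma$ in a fixed order if there are more. It is empty if $b$ is not sound.

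All these notions are determined by $\mathcal F_b$. At a sound stage, (R1), (R2) and the bound $y_j(P_b)\le L\delta_b$ give
$$e^{-7}n\delta_b\le u(P_b)\le2n\delta_b,\qquad n^{-0.2}\le\delta_b\le n^{-0.1}.\tag{6}$$
We next show that useful matchings are plentiful.

**Lemma 5.2.** *With probability $1-O(e^{-w})-o(1)$, we have $\sum_b|\mathcal A_b|\ge nL/50$.*

*Proof.* Let $\mathcal E$ be the event that parts 1–4 of Lemma 3.5 and the second statement of Corollary 4.4 all hold. Assume $\mathcal E$, and let $b\in[0.06L,0.2L]$.

Some stable $M$ has $t(M)\in[b+2,b+6]$. Since $7<e^2$, regularity gives $y_j(M)<L\delta_b$ for all $j$. By (F3), $P_b$ is perfect and $P_b\le M$. Moreover, (R2) gives $u(P_b)\le2n\delta_b$, so $t(P_b)\ge b-1$. Lemma 3.5(4) bounds the numbers of proposals, and so every stage is sound.

If $M\le P_b$ is stable with $t(M)\in I_b$, then $t(P_b)-t(M)\le w+7$. On the other hand, $t(P_b)-t(P_{b-D})\ge w+8$. Applying Lemma 3.5(3) to both pairs shows that $M$ is useful, since $e^{-w-7}-e^{-w-8}>e^{-w-8}$. Hence
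$$|\mathcal A_b|\ge\min\{Z(I_b),\sigma\}-V_b,$$
where $V_b$ counts the stable $M\not\le P_b$ with $t(M)\in I_b$.

By Lemma 4.3, whp $\sum_bZ(I_b)=(0.1/e+o(1))nL$. The expected loss from taking minima with $\sigma$ is at most $\sum_b\mathbb E[Z(I_b)^2]/\sigma=o(nL)$. Thus whp $\sum_b\min\{Z(I_b),\sigma\}\ge0.03nL$. By Markov's inequality, it remains to prove that $\mathbb E[V_b\mathbf 1_{\mathcal E}]=O(ne^{-w})$.

Given $M$ counted by $V_b$, put $M^\circ=M\wedge P_b$. On $\mathcal E$, this is a regular stable matching with $M^\circ\le P_b$ and $t(M^\circ)<b-w$. The matching $M$ arises from $M^\circ$ by permuting partners within the non-empty set $B$ of men who prefer $P_b$ to $M$. On $B$, the matchings $M^\circ$ and $P_b$ agree.

Condition on $\mathcal F_b$, with $b$ sound, and fix $M^\circ$, $B$ and the permutation. For $i\in B$ and $j=M(i)$, the pair $(i,j)$ is unrevealed, and (F1) requires $Y_{ij}<y_j(P_b)$. Further, $i$ must not block $M$ with any $j'\notin P_b(B)$, whose value in $M$ is $y_{j'}(M^\circ)$. Over those $j'$ to whom $i$ has not proposed, these values sum to at least
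$$u(M^\circ)-u(P_b)-n^{0.3}\ge u(M^\circ)/2.$$
By (5), the requirements on $i$ hold with probability at most $2y_j(P_b)/u(M^\circ)$, independently for different men. Summing over $B$ and the permutation gives at most
$$\sum_{k\ge1}\left(\frac{2u(P_b)}{u(M^\circ)}\right)^k\le10\,e^{t(M^\circ)-b}.$$
By Corollary 3.3(1), the expected sum of this bound over $M^\circ$ is $O(n\int_{-\infty}^{b-w}e^{t-b}dt)=O(ne^{-w})$. ∎

### 5.3 Switches

**Definition 5.3.** Let $b$ be a sound stage, and put $H_b=\lceil e^b\rceil$. A *swap* is a rotation exposed in $P_b$ that consists of two fresh men. A man $i$ of a swap *passes* the women strictly between $P_b(i)$ and $\operatorname{nxt}_{P_b}(i)$ on his list.

The pair $(i,j)$ is a *switch* at stage $b$ if $i$ passes $j$, he passes at most $H_b$ women, and
$$Y_{ij}>z_{ij},\qquad\text{where }z_{ij}=y_j(P_b)+\delta_b.$$
The switch is *open* if $Y_{ij}>z_{ij}+\delta_b$. Stages that are not sound have no swaps.

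Lemma 5.4 provides the independence and monotonicity needed for Step 4.

**Lemma 5.4.** *Consider the stages in one residue class modulo $D$. A pair is a switch at no more than one of them. Changing the entry $Y_{ij}$ of such a switch within $(z_{ij},1)$ does not alter the matchings $P_b$, or the switches and thresholds of this class. On this range, $f$ is non-decreasing in $Y_{ij}$.*

*Proof.* Let $(i,j)$ be a switch at stage $b$. In the runs for $b'\le b$, man $i$ does not propose to $j$. In any continuation of the run for $b$, she would reject him, since $Y_{ij}>y_j(P_b)$. Thus every $P_{b'}$ is unchanged, as are its values, soundness and freshness.

At a sound stage $b'\ge b$, woman $j$ prefers her partner to $i$ both before and after the change, so $\operatorname{nxt}_{P_{b'}}(i)$ is unchanged.

If $b'\le b-D$, then $i$ strictly prefers $P_{b'}$ to $P_b$, since he is fresh at $b$. By (F1), $\operatorname{nxt}_{P_{b'}}(i)$ comes no later on his list than $P_b(i)$, and hence before $j$. So it too is unchanged, and $(i,j)$ is not a switch at $b'$. This proves the first two assertions.

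By (F1), no stable matching contains $(i,j)$, because both agents prefer $P_b$. Lowering $Y_{ij}$ therefore only destroys stable matchings, and it changes no values of those that remain. None counted by $S_+^*$ is destroyed, as $z_{ij}\ge\delta_b>n^{-0.4}$. ∎

Let $f^{ij,y}$ be the value of $f$ when $Y_{ij}$ is replaced by $y$. Define the *influence* of stage $b$ as
$$\Gamma_b=\sum_{(i,j)\text{ an open switch at }b}\ \int_{z_{ij}}^{z_{ij}+\delta_b}\min\{\sigma,\ f-f^{ij,y}\}\,dy\ \ge0.$$

Let $\nu_b$ be the number of swaps at stage $b$. At a sound stage, (5) gives $\Pr(\operatorname{nxt}_{P_b}(i)=j\mid\mathcal F_b)\le2y_j(P_b)/u(P_b)$. These events are conditionally independent for different men, and distinct swaps are disjoint. Hence
$$\mathbb E\nu_b\le2,\qquad\mathbb E[\nu_b^2]\le6.\tag{7}$$

We now show that the total influence is usually large.

**Lemma 5.5.** *With probability $1-O(e^{-w})-o(1)$, we have $\sum_b\Gamma_b\ge\varepsilon_1nL$.*

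*Proof.* For $M\in\mathcal A_b$, call woman $j$ *raised* if $y_j(M)\ge y_j(P_b)+2\delta_b$. Let $T_b$ count the pairs $(M,\rho)$ such that

- $M\in\mathcal A_b$;
- $\rho$ is a swap at stage $b$ that is also exposed in $M$, with the same partners;
- each man of $\rho$ passes at most $H_b$ women, at least $H_b/30$ of whom are raised.

*Influence of these pairs.* For such a pair, eliminating $\rho$ from $M$ gives a stable matching $M/\rho$. Its position is below $L/2$, since $s(M/\rho)\le s(M)+2$. If a man $i$ of $\rho$ passes a raised woman $j$, then $Y_{ij}>y_j(M)\ge z_{ij}+\delta_b$. So $(i,j)$ is an open switch, and it blocks $M/\rho$ once $Y_{ij}$ is lowered below $z_{ij}+\delta_b$.

For a fixed switch, these matchings $M/\rho$ are distinct, and there are at most $\sigma$ of them. Therefore $\Gamma_b\ge\delta_bH_bT_b/30\ge T_b/30$.

*Conditional mean.* Condition on $\mathcal F_b$ and fix $M\in\mathcal A_b$. By (6), the women who are not raised contribute at most $4n\delta_b\le u(M)/2$ to $u(M)$. By (R3) and Cauchy–Schwarz, at least $n/12$ women are raised.

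Take a man $i$ and a woman $j$, each having the same partner in $M$ as in $P_b$, such that $i$ has not proposed to $j$. The rest of $i$'s list is in uniformly random order. With probability at least $H_b/(2n)$, the number of women between $P_b(i)$ and $j$ lies in $[H_b/2,H_b]$. Given their number, these women are a uniform sample from at least $n-n^{0.3}-1$ women.

By Markov's inequality, their values in $M$ sum to at most $12e^w$ with probability at least $3/4$. By Chebyshev's inequality, at least $H_b/30$ of them are raised with probability $1-o(1)$. Each value is $o(1)$, so given these two events, they all prefer their partners in $M$ to $i$ with probability at least $\exp(-24e^w)$. Independently, $j$ prefers $i$ to her partner with probability $y_j(P_b)$.

By (6), all this happens with probability at least $\varepsilon_2y_j(P_b)/u(P_b)$. When it does, $\operatorname{nxt}_M(i)=\operatorname{nxt}_{P_b}(i)=j$.

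Apply this independently to two fresh men who have the same partners in $M$ and $P_b$, taking $j$ to be the other man's partner. We exclude the $O(n^{1.3})$ pairs of men for which one of these proposals has already been made. Since $M$ is useful and $P_b$ satisfies (R2),
$$\mathbb E[T_b\mid\mathcal F_b]\ge\tfrac12\varepsilon_2^2\big(e^{-2w-16}-O(n^{-0.7}L^2)\big)|\mathcal A_b|\ge\varepsilon_3|\mathcal A_b|.$$

*Concentration.* Put $T_b'=T_b-\mathbb E[T_b\mid\mathcal F_b]$. Since $T_b\le\sigma\nu_b$, (7) gives $\mathbb E[(T_b')^2]\le6\sigma^2$. Given $\mathcal F_b$, the variable $T_b$ is zero if $b$ is not sound, and otherwise depends only on the entries of men fresh at $b$.

Let $b'\le b-D$. Then $T_{b'}'$ depends only on $\mathcal F_{b'}$ and on the entries of each man $i$ up to $\operatorname{nxt}_{P_{b'}}(i)$, or all his entries if she does not exist. For men fresh at $b$, these entries are recorded in $\mathcal F_b$, as in the proof of Lemma 5.4. Thus $T_b'$ and $T_{b'}'$ are conditionally independent given $\mathcal F_b$, and $\mathbb E[T_b'T_{b'}']=0$.

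It follows that $\mathbb E[(\sum_bT_b')^2]=O(DL\sigma^2)=o(n^2L^2)$. So whp $\sum_bT_b\ge\varepsilon_3\sum_b|\mathcal A_b|-o(nL)$, and Lemma 5.2 completes the proof. ∎

In contrast, little influence is available while $f$ is close to zero.

**Lemma 5.6.** $\mathbb E\big[\mathbf 1_{\{|f|\le\sigma\}}\sum_b\Gamma_b\big]=O(D\sigma\sqrt L)$.

*Proof.* It suffices to prove a bound of $O(\sigma\sqrt L)$ for each residue class modulo $D$. Condition on all $X$-entries, the matchings $P_b$, the switches of this class and their stages, and all other $Y$-entries. By Lemma 5.4, the possible entries of the switches form exactly the box $\prod(z_{ij},1)$. They are therefore independent and uniform on these intervals.

Let $\psi=\max\{-2\sigma,\min\{f,2\sigma\}\}$, which is non-decreasing in each of these entries. Define $\psi^{ij,y}$ from $f^{ij,y}$ in the same way. If $|f|\le\sigma$ and $y<Y_{ij}$, then $\min\{\sigma,f-f^{ij,y}\}\le\psi-\psi^{ij,y}$.

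For a switch at stage $b$, let $\chi_{ij}$ indicate that it is not open. Its conditional mean is $p_{ij}=\delta_b/(1-z_{ij})\in[\delta_b,2\delta_b]$. Let $\psi_0\ge\psi_1$ be the conditional means of $\psi$ given $\chi_{ij}=0$ and $\chi_{ij}=1$ respectively. The switch contributes at most
$$\delta_b(1-p_{ij})(\psi_0-\psi_1)\le p_{ij}(1-p_{ij})(\psi_0-\psi_1)=-\operatorname{Cov}(\psi,\chi_{ij})$$
to the conditional expectation. By Cauchy–Schwarz and independence, the total is at most
$$-\operatorname{Cov}\Big(\psi,\sum\chi_{ij}\Big)\le2\sigma\Big(\sum p_{ij}\Big)^{1/2}\le2\sigma\Big(8\sum_b\nu_b\Big)^{1/2}.$$
The last step holds because each swap has at most $2H_b$ switches. The result now follows from (7) and Jensen's inequality. ∎

We can now state the main result of this section.

**Theorem 5.7.** *For deterministic $\kappa(n)$ and $\zeta(n)$, and any deterministic $\sigma=o(n\sqrt L)$, whp $|S_-+\kappa S_+-\zeta|>\sigma$.*

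*Proof.* By Lemmas 5.5 and 5.6 and Markov's inequality,
$$\Pr(|f|\le\sigma)\le O(e^{-w})+o(1)+O\left(\frac{D\sigma\sqrt L}{\varepsilon_1nL}\right).$$
Let $n\to\infty$ and then $w\to\infty$, recalling that $S_+^*=S_+$ whp. ∎

## 6 Median stable matchings

Let $t_1\le\dots\le t_S$ be the positions of the stable matchings. Although $M_h$ is defined one agent at a time, its position is close to $t_h$.

**Lemma 6.1.** *If every stable matching is regular, then $|t(M_h)-t_h|\le3$ for all $h$.*

*Proof.* At least $h$ stable matchings have position at most $t_h$. By (R2), every man has value at most $7Le^{t_h}/n$ in each of them, and hence also in $M_h$. Applying (R2) to $M_h$ gives $s(M_h)\le14e^{t_h}$.

Similarly, by (R1), at least $S-h+1$ stable matchings have $u\le(1+o(1))ne^{-t_h}$. The same argument for the women gives $u(M_h)\le(14+o(1))ne^{-t_h}$. Thus $s(M_h)\ge e^{t_h}/15$. ∎

Finally, we compare median and generous stable matchings.

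**Theorem 6.2.** *Consider an instance of SM in which $n$ men and $n$ women have complete, independent and uniformly random preference lists. Let $G$ be any generous stable matching, and let $\omega\to\infty$.*

1. *For any deterministic $q=q(n)\in(0,1]$, the generalised median $M=M_{\lceil qS\rceil}$ whp satisfies*
$$\min\left\{\frac{c(M)}{c(G)},\frac{d(M)}{d(G)}\right\}\ge\exp\left(\sqrt{\ln n}/\omega\right).$$
2. *For the median $M$, whp each of*
$$\frac{c(M)}{c(G)},\qquad\frac{d(M)}{d(G)},\qquad\frac{\max\{c_U(M),c_W(M)\}}{\min\{c_U(M),c_W(M)\}}$$
*lies between $\exp(\sqrt{\ln n}/\omega)$ and $\exp(\omega\sqrt{\ln n\,\ln\ln n})$.*

*Proof.* We may assume that $\omega\le\ell$. Since $\omega$ is arbitrary, constant factors can be absorbed into it.

By Corollary 4.4, whp some stable matching has imbalance at most 2. As $G$ has minimum degree, (3) gives $\Delta(G)=O(1)$. Hence whp both $c(M)/c(G)$ and $d(M)/d(G)$ are $\Theta(e^{\Delta(M)})$.

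For part 1, put $h=\lceil qS\rceil$ and $H=\sqrt L/\omega$. Let $S_0$ count the stable matchings with imbalance at most $H+3$. Corollary 3.3(1) gives $\mathbb ES_0=O(nH)$, so whp $S_0+1\le n\sqrt{L/\omega}$.

If $\Delta(M_h)\le H$, then Lemma 6.1 gives $|t_h-L/2|\le H+3$. It follows that $|S_--h|\le S_0$, and so
$$|(1-q)S_--qS_+|\le n\sqrt{L/\omega}.\tag{8}$$
When $q\le0.6$, divide by $1-q$ and apply Theorem 5.7 to see that (8) has probability $o(1)$. When $q>0.6$, Corollary 4.4 shows that the left-hand side is $\Omega(nL)$ whp. Thus $\Delta(M_h)>H$ whp, proving part 1.

For part 2, apply Corollary 4.4 at $L$ and at $z_\pm=L/2\pm4e\omega\sqrt{L\ell}$. Whp $N(z_-)<\lceil S/2\rceil<N(z_+)$. Lemma 6.1 then gives $\Delta(M)=O(\omega\sqrt{L\ell})$, which bounds the first two ratios from above.

In particular, $s(M)$ and $u(M)$ are both $n^{1/2+o(1)}$. By Lemma 3.5(4), $c_U(M)=\Theta(ns(M))$ and $c_W(M)=\Theta(nu(M))$. The third ratio is therefore $\Theta(e^{2\Delta(M)})$, and our two bounds on $\Delta(M)$ complete the proof. ∎

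## 7 Conclusions and future work

We have determined how far the resemblance between median and generous stable matchings, observed in [4], extends to large uniformly random instances. The median has cost $n^{3/2+o(1)}$ and degree $n^{1/2+o(1)}$ whp, so it attains the optimal exponents. However, it misses both optima by a factor of $\exp((\ln n)^{1/2+o(1)})$. Its sex-equal score $|c_U-c_W|$ is asymptotic to its whole cost, and so exceeds the entire cost of a generous stable matching.

As a by-product, Corollary 4.4 and Theorem 5.7 with $\kappa=1$ determine the size of the fluctuations of the number of stable matchings: whp $|S-e^{-1}n\ln n|=n(\ln n)^{1/2+o(1)}$.

Our two bounds differ by a factor of $\sqrt{\ln\ln n}$ in the exponent, apart from $\omega$. We conjecture that the upper bound gives the correct order, and that $\ln(c_U/c_W)/\sqrt{\ln n\,\ln\ln n}$ is asymptotically normal for the median. Our estimates are asymptotic and give no guarantee at the sizes tested in [4]. It also remains open whether a similar gap occurs with correlated preferences.
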